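\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\op}[1]{|\!|\!|#1|\!|\!|_2}

\title{Logarithmic-Sample Edge Recovery in Bounded-Degree\\ Graphical Continuous Lyapunov Models with Random Weights}
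\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a graphical continuous Lyapunov model, the data are independent draws from the equilibrium of a $p$-dimensional Ornstein-Uhlenbeck process. The support of the drift matrix is a causal graph that may contain feedback loops. The published guarantee for the lasso in this model requires a known volatility matrix, a sample size of order at least $p^2$, and an irrepresentability condition that is rarely met. We give a method that needs none of these. We consider graphs of bounded degree with cycles of any length, an unknown well-conditioned diagonal volatility matrix, and bounded drift matrices that are uniformly diagonally stable. For every such drift, a polynomial-time local test reports no false edge with high probability. Suppose further that the drift entries are independent with bounded densities. Then $O_\delta(\log p)$ observations suffice to find, with probability $1-\delta-p^{-2}$, any given edge whose tail shares an ancestor with sufficiently many nodes. In a large strongly connected graph, every edge qualifies. The order $\log p$ is optimal. Exact recovery is harder. It can require order $p^{1/4}$ observations, and quasi-polynomially many suffice when every edge qualifies. Polynomially many suffice, by linear programming, for large connected graphs in which every edge lies on a short directed cycle and adjacent variables have covariance bounded away from zero. The constants in our upper bounds do not depend on $p$, but they are very large.
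\end{abstract}

\section{Introduction}

Many systems are regulated by feedback but can be measured only once, as when a cell is destroyed in order to record its gene expression. \cite{fitch} and \cite{varando} suggested modeling such data as equilibrium snapshots of the Ornstein-Uhlenbeck process
\[
 \mathrm{d}X(t)=MX(t)\,\mathrm{d}t+C^{1/2}\,\mathrm{d}W(t).
\]
For a stable drift matrix $M\in\RR^{p\times p}$ and a positive definite volatility matrix $C$, the equilibrium is $N(0,\Sigma)$, where $\Sigma=\Sigma(M,C)$ solves
\begin{equation}\label{eq:lyap}
 M\Sigma+\Sigma M^\top+C=0.
\end{equation}
The causal graph $G=(V,E)$ has nodes $V=\{1,\dots,p\}$ and an edge $j\to i$ for each nonzero off-diagonal entry $M_{ij}$. We call $j$ the tail of this edge. The task is to learn $G$ from $n$ independent draws from $N(0,\Sigma)$.

The starting point of this paper is the analysis of the Direct Lyapunov Lasso by \cite{ddk}. They prove support recovery when $C$ is known, $n$ is at least of order $dp$ with $d\ge p$ the number of nonzero entries of $M$, and an irrepresentability condition holds. They also show how restrictive this condition is. It holds uniformly near a diagonal drift only if the graph is acyclic and the diagonal is ordered along its edges. They point out the gap between their sample size and the logarithmic one known for undirected models, and they leave the case of unknown $C$ for further research. This raises the question of whether \emph{any} efficient method can learn a cyclic graph when $p$ is much larger than $n$ and the noise levels are unknown.

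Related work mostly concerns identifiability. With $C$ known, \cite{dhadh} and \cite{vicente} treat the parameters of a given graph, and \cite{abhm} characterize equivalence of acyclic graphs. With $C$ unknown, \cite{seeventer} study the signs of the edges of a given graph. \cite{recke} identify and estimate the drift in fixed dimension from higher cumulants, which requires non-Gaussian noise. Methods based on conditional independence have little to work with, since all such relations follow from marginal independences \citep{boege}. Logarithmic rates are known when trajectories are observed \citep{bento}, but trajectories carry the direction of time and snapshots do not.

We answer the question positively for bounded-degree graphs, in the sense of smoothed analysis \citep{spielman}: the graph and the noise levels are arbitrary, and the weights are randomly perturbed. All but an arbitrarily small fraction of the edges are then recoverable from $O(\log p)$ snapshots, with no false edges, provided their tails share an ancestor with enough nodes. We also show that recovering \emph{every} edge can take polynomially many snapshots, whatever method is used.

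\subsection{Support Recovery with Local Lyapunov Tests}

Fix an integer $\Delta\ge1$ and $\kappa\in(0,1/2]$, both known. Write $\RR^G$ for the matrices whose off-diagonal entry $(i,j)$ vanishes unless $j\to i$ is an edge of $G$. We use three assumptions.
\begin{itemize}
\item[(A1)] Each node of $G$ has at most $\Delta$ parents and at most $\Delta$ children. The matrix $C$ is diagonal with $\kappa\le C_{uu}\le1/\kappa$.
\item[(A2)] The drift $M\in\RR^G$ satisfies $\|M\|_\infty\le1$ and $\Lambda M+M^\top\Lambda\preceq-\kappa I$, for a diagonal matrix $\Lambda$ with $\kappa\le\Lambda_{uu}\le1$.
\item[(A3)] The diagonal entries and edge weights of $M$ are independent, with densities at most $1/\kappa$. Here $G$, $C$ and $\Lambda$ are fixed, and (A2) holds almost surely.
\end{itemize}
Cycles of length two are allowed, and the estimator is not told $C$ or $\Lambda$. Assumption (A2) is a quantitative form of diagonal stability. It does not require the interactions to be weak relative to the diagonal. For an example of (A3), take any $M_0\in\RR^G$ with $\|M_0\|_\infty\le1-\kappa/2$ and $\Lambda M_0+M_0^\top\Lambda\preceq-(\Delta+2)\kappa I$, and add independent uniform noise on $[-\kappa/2,\kappa/2]$ to its free entries.

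Let $\hat\Sigma=n^{-1}\sum_{k}X_kX_k^\top$ be the sample covariance matrix, and put
\[
 \tau=c_0\sqrt{(\log p)/n},\qquad S_{uv}=\hat\Sigma_{uv}\,\mathbf 1\{|\hat\Sigma_{uv}|>2\tau\}.
\]
The constant $c_0=c_0(\kappa)$ comes from Lemma~\ref{lem:basic}. The constant $L=L(2\Delta+2)$ below comes from Proposition~\ref{prop:rank}.

\begin{definition}\label{def:test}
Let $i\in U\subseteq V$. A matrix $N\in\RR^{p\times p}$ is \emph{$(i,U)$-admissible} if its rows outside $U$ vanish, each of its rows and columns has at most $\Delta+1$ nonzero entries, $\|N\|_\infty\le1$, $N_{ii}\le-\kappa/2$, and
\[
 |(NS+SN^\top)_{uv}|\le6(\Delta+1)\tau\quad\text{for all distinct }u,v\in U.
\]
The \emph{Local Lyapunov Test} reports $j\to i$, for $j\ne i$, if there is a set $U$ with
\[
 \{i,j\}\subseteq U\subseteq\{i\}\cup\{u:S_{iu}\ne0\},\qquad |U|\le(2\Delta+1)^L,
\]
such that every $(i,U)$-admissible matrix has $N_{ij}\neq0$. We write $\hat E$ for the set of reported edges.
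\end{definition}

So an edge is reported when no sparse drift without it explains the nearby covariances. Only off-diagonal equations enter, which removes $C$ from the problem, as in \cite{recke}. \cite{seeventer} use feasibility with one entry forced to zero as a criterion for a known graph and an exact covariance. The search over small sets follows the approach of \cite{bms} to Markov random fields, and the entrywise constraint is that of the Dantzig selector \citep{candes}. Our contribution is the proof that tests of bounded size have power, uniformly over graphs of any size.

\subsection{Organization of the Paper}

Section~\ref{sec:rank} states a local rank property of the off-diagonal Lyapunov equations. Section~\ref{sec:recovery} contains the main result, Theorem~\ref{thm:main}, and a convex variant with a polynomial rate. Section~\ref{sec:lower} gives lower bounds. The proofs are in Appendices~\ref{app:rank}--\ref{app:lower}.

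\subsection{Motivating Example}

\begin{example}
Let $G$ be the directed cycle on $p\ge3$ nodes, let $P$ be its adjacency matrix, and take $M=-\tfrac34I+\tfrac14P$ and $C=I$. Since $M$ is normal, $\Sigma=-(M+M^\top)^{-1}$. The reversed cycle, with drift $M^\top$, has the same covariance. No method can orient a single edge, although all weights are large and $\Sigma$ is well conditioned. Accordingly, the Local Lyapunov Test reports no edge, with high probability.

Now add independent uniform noise on $[-0.01,0.01]$ to each weight and each diagonal entry. For large $p$, Theorem~\ref{thm:main} shows that the test finds $99\%$ of the edges from $O(\log p)$ observations, with probability at least $0.99$ and without knowing $C$. If the cycle is left unperturbed, it still makes no false report.
\end{example}

\subsection{Notation}

We write $\|A\|_\infty$ for the largest absolute entry of $A$, $\|A\|_F$ for the Frobenius norm, $\op{A}$ for the spectral norm, and $A_u$ for row $u$. The subgraph induced on $W$ is $G[W]$, and $\pa(u)$ is the set of parents of $u$. Every node counts as its own ancestor.

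A \emph{trek} between $u$ and $v$ is a pair of directed walks from a common node to $u$ and to $v$. Its length is its total number of edges. Let $\ell(u,v)$ be the least length of such a trek, with $\ell(u,v)=\infty$ if there is none. We call $u$ and $v$ \emph{linked} if $\ell(u,v)<\infty$, that is, if they share an ancestor. A node linked to $v$ is linked to all descendants of $v$. A shortest trek repeats no node. Under (A1), at most $(2\Delta+1)^g$ nodes $v$ have $\ell(u,v)\le g$.

The model $\cM_G$ is the set of all $\Sigma(M,C)$ with $M\in\RR^G$ stable and $C$ positive diagonal. The formula
\begin{equation}\label{eq:int}
 \Sigma=\int_0^\infty e^{tM}Ce^{tM^\top}\,\mathrm{d}t
\end{equation}
shows that $\Sigma_{uv}=0$ on $\cM_G$ if $u$ and $v$ are not linked. If they are linked and all edge weights are positive, it shows that $\Sigma_{uv}>0$. The letter $K$ denotes a constant that depends only on $\Delta$ and $\kappa$, unless stated otherwise, and may change from line to line.

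\section{Coefficient Matrix of the Off-Diagonal Equations}\label{sec:rank}

The off-diagonal entries of $N\Sigma+\Sigma N^\top$ are linear in $N$. Let $A(\Sigma)$ be the matrix of this linear map. Its rows are indexed by two-element sets $\{u,v\}$ and its columns by the positions $(u,b)$ in $N$. Its entries are
\[
 A(\Sigma)_{\{u,v\},(u,b)}=\Sigma_{bv},
\]
with zeros in all columns $(u',b)$ that have $u'\notin\{u,v\}$. The true drift lies in its kernel.

Suppose that row $u$ of $N$ is supported in a set $R_u$. Given a set $\cE$ of rows of $A(\Sigma)$, call a column $(u,b)$ with $b\in R_u$ \emph{active} if $b$ is linked to some $v$ with $\{u,v\}\in\cE$. The other columns $(u,b)$ with $b\in R_u$ vanish on these rows throughout $\cM_G$.

\begin{proposition}\label{prop:rank}
For each $D\ge2$ there is an integer $L=L(D)$ with the following property. Let $G$ be a directed graph. Let $R_u\supseteq\{u\}\cup\pa(u)$ be sets of at most $D$ nodes, such that each node lies in at most $D$ of them. Let $j\to i$ be an edge such that $j$ is linked to at least $L$ nodes. Then there is a set $\cE$ of pairs of nodes from $\{u:\ell(i,u)\le L\}$ such that
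\begin{itemize}
\item[a)] the columns $(i,i)$ and $(i,j)$ are active;
\item[b)] for some $\Sigma\in\cM_G$, the submatrix of $A(\Sigma)$ with rows $\cE$ and all active columns except $(i,i)$ has full column rank.
\end{itemize}
\end{proposition}

Thus a bounded number of equations near $i$ generically determines $N_{ij}/N_{ii}$. This holds even when the sets $R_u$ contain wrong parents from anywhere in the graph. The proof, in Appendix~\ref{app:rank}, leaves the stable region and lets chosen pairs of eigenvalues of $M$ sum to zero. In this limit each chosen pair contributes one rank-two term to $\Sigma$, and the equations decouple.

\section{Consistent Support Recovery with Local Lyapunov Tests}\label{sec:recovery}

Let $\cT$ be the event that $\|\hat\Sigma-\Sigma\|_\infty\le\tau$. If $n\ge\log p$, then $\PP(\cT)\ge1-p^{-2}$ for every model that satisfies (A1) and (A2); see Lemma~\ref{lem:basic}.

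\begin{theorem}\label{thm:main}
There are constants $L$ and $\gamma$, depending only on $\Delta$, and $K$, depending only on $\Delta$ and $\kappa$, such that the following holds under \textup{(A1)} and \textup{(A2)}.
\begin{itemize}
\item[a)] For every $M$, on the event $\cT$, every reported edge $j\to i$ has $M_{ij}\ne0$.
\item[b)] Assume also \textup{(A3)}, let $\delta\in(0,1/2]$, and suppose that
\begin{equation}\label{eq:n}
 n\ \ge\ \exp\{(K\log(1/\delta))^{\gamma}\}\,\log p .
\end{equation}
Then every edge $j\to i$ whose tail $j$ is linked to at least $L$ nodes satisfies
\[
 \PP\big(\cT\text{ holds and }j\to i\notin\hat E\big)\le\delta ,
\]
where the probability is over the weights and the data.
\item[c)] The estimator runs in time polynomial in $n$ and $p$ for fixed $\Delta$. On $\cT$, it takes $O(np^2)$ operations plus at most $p\,(K+Kn/\log p)^K$ linear programs of bounded size.
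\end{itemize}
\end{theorem}

The condition on the tail holds for every edge that lies on a directed path with $L$ nodes. It holds for all edges if $p\ge L$ and some node is an ancestor of all others, in particular if $G$ is strongly connected. Some condition of this kind is needed, since an isolated edge cannot be oriented even when $C$ is known \citep{dhadh}.

\begin{corollary}\label{cor:main}
Assume \textup{(A1)--(A3)} and that the tail of every edge is linked to at least $L$ nodes.
\begin{itemize}
\item[a)] For each $\epsilon\in(0,1/2]$ there is $K_\epsilon=K_\epsilon(\Delta,\kappa)$ such that, if $n\ge K_\epsilon\log p$, then $\hat E\subseteq E$ and $|\hat E|\ge(1-\epsilon)|E|$ with probability at least $1-\epsilon-p^{-2}$.
\item[b)] If $n\ge\exp\{(2K\log p)^\gamma\}\log p$, then $\hat E=E$ with probability at least $1-(\Delta+1)/p$.
\end{itemize}
\end{corollary}

\begin{proof}
For a), take $\delta=\epsilon^2$ and apply Markov's inequality to the number of missed edges. For b), take $\delta=p^{-2}$ and sum over the at most $\Delta p$ edges.
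\end{proof}

Generic identifiability would not by itself give such bounds. It says nothing about how close a typical model is to a degenerate one as $p$ grows. For Bayesian networks, this closeness is a serious obstacle to methods that rely on strong faithfulness \citep{uhler}. We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main} and give the outline here.

\begin{proof}[Sketch]
For a competing matrix $N$, Proposition~\ref{prop:rank} supplies a minor of $A(\Sigma)$ that controls $N_{ij}/N_{ii}$. Two problems remain.

First, this minor depends on all the weights in the graph. We condition on the distant weights and continue the minor analytically, in the nearby weights, to a point at which a small subgraph is cut off from the rest. There its size can be bounded below by an arithmetic argument. Cartan's lemma carries this bound back to typical weights, uniformly in the conditioning (Lemma~\ref{lem:small}).

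Second, $N$ may use parents whose covariances with the nodes near $i$ are tiny but not zero. We find a gap in the lengths of the relevant treks. Columns below the gap enter the minor. Columns above it are too small to matter.
\end{proof}

Under two further assumptions, the search over supports can be dropped and the dependence on $\delta$ becomes polynomial.
\begin{itemize}
\item[(A4)] Almost surely, $|\Sigma_{ij}|\ge\kappa$ for every edge $j\to i$.
\item[(A5)] The graph is connected, and each edge lies on a directed cycle of length at most $1/\kappa$.
\end{itemize}
If all edge weights are positive and bounded away from zero, then (A4) holds after decreasing $\kappa$. Indeed, $\Sigma$ is then entrywise nonnegative, and entry $(i,j)$ of \eqref{eq:lyap} gives $2\Sigma_{ij}\ge M_{ij}\Sigma_{jj}$.

Let $\mathcal N$ be the polytope of matrices $N$ that satisfy $\|N\|_\infty\le1$, $N_{uu}\le-\kappa/2$ for all $u$, and, for all $u\neq v$,
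\[
 N_{uv}=0\ \text{ if }|\hat\Sigma_{uv}|<\kappa/2,\qquad |(N\hat\Sigma+\hat\Sigma N^\top)_{uv}|\le2(\Delta+1)\tau .
\]
Let $\tilde E$ consist of the edges $j\to i$ for which no $N\in\mathcal N$ has $N_{ij}=0$. Each candidate edge is decided by one linear program.

\begin{theorem}\label{thm:lp}
Assume \textup{(A1)--(A5)}. There is $K=K(\Delta,\kappa)$ such that the following holds for $p\ge K$, $\delta\in(0,1/2]$ and $n\ge\delta^{-K}\log p$. On $\cT$ we have $\tilde E\subseteq E$, and every edge satisfies $\PP(\cT\text{ holds and }j\to i\notin\tilde E)\le\delta$. In particular, $n\ge p^{2K}\log p$ gives $\tilde E=E$ with probability at least $1-(\Delta+1)/p$.
\end{theorem}

\section{Limits of Support Recovery}\label{sec:lower}

One might hope that $O(\log p)$ observations also give exact recovery, as they do in undirected models. This is false even under all five assumptions. In the next theorem, a \emph{model} is a graph together with a distribution for its weights, and probabilities are again over weights and data.

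\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa,c>0$ such that the following holds for $\Delta=4$ and all large $p$ divisible by $4$. Consider the models that satisfy \textup{(A1)--(A5)} with $C=I$.
\begin{itemize}
\item[a)] Suppose that in each of these models an estimator has probability at least $1/2$ of reporting half of the edges or more and no false edge. Then $n\ge c\log p$.
\item[b)] For every estimator and every $n$, there are a model and a directed triangle in it on which the estimator errs with probability at least $cn^{-4}$. If $n\le cp^{1/4}$, there is a model in which it fails to recover the graph with probability at least $1/3$.
\end{itemize}
\end{theorem}

Part a) shows that the order $\log p$ in Corollary~\ref{cor:main}a) is optimal. Part b) shows that the factor in front of $\log p$ must grow at least polynomially in $1/\delta$. For the class of Theorem~\ref{thm:lp}, the worst-case sample complexity is therefore of order $\log p$ for recovering any fixed fraction of the edges between $1/2$ and $1$. For recovering all of them, it lies between two positive powers of $p$. The obstruction is local: in a large graph, a few small motifs come close to being symmetric by chance. The proof is in Appendix~\ref{app:lower}.

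\section{Conclusion}

For bounded-degree graphs with randomly perturbed, diagonally stable weights, irrepresentability, known noise levels and a polynomial sample size are not needed to recover most edges, provided their tails are linked to enough nodes. False edges can be avoided with no genericity assumption at all. Exact recovery does need a polynomial sample size in the worst case.

These results determine how the sample size scales with $p$. They do not yield a practical tuning rule, because our bounds on $L$, $\gamma$ and $K$ are enormous. They also do not cover hubs, which the theorem of \cite{ddk} permits. We have not been able to replace the quasi-polynomial factor in \eqref{eq:n} by a power of $1/\delta$ without (A4) and (A5), or to replace diagonal stability by a bound on $\op{\Sigma}$ alone.

\appendix

\section{Deterministic Result on Local Rank}\label{app:rank}

We prepare the proof of Proposition~\ref{prop:rank} with one algebraic and one combinatorial lemma.

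\subsection{Resonant Limits of the Model}

Partition the nodes of $G$ into directed paths, called \emph{chains}. A single node is allowed as a chain. Let $\pi$ be a collection of disjoint pairs of linked nodes, with the two nodes of each pair on different chains. Let $\lambda\in\RR^V$ have distinct entries such that $\lambda_a+\lambda_b=0$ exactly when $\{a,b\}\in\pi$. In particular, no entry is zero.

For $\beta\ne0$, let $M^0$ have diagonal $\lambda$, weight $\beta$ on the edges of the chains, and zeros elsewhere. Let $\xi_a$ be its eigenvector for $\lambda_a$ with $\xi_a(a)=1$. This vector is nonzero exactly at $a$ and at the later nodes of its chain. No two eigenvalues from one chain sum to zero. Hence $M^0\Sigma+\Sigma (M^0)^\top+I=0$ has a unique solution $\Sigma^{\mathrm{bl}}$ that is block diagonal along the chains.

\begin{lemma}\label{lem:res}
For all sufficiently small $\beta,h\ne0$, every polynomial that vanishes on $\cM_G$ also vanishes at
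\begin{equation}\label{eq:sigma0}
 \Sigma^0=\Sigma^{\mathrm{bl}}+\frac1h\sum_{\{a,b\}\in\pi}\big(\xi_a\xi_b^\top+\xi_b\xi_a^\top\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ be such a polynomial. The function $F(\Sigma(M,C))$ is rational and vanishes on an open set. So it vanishes for all $M\in\RR^G$ and all diagonal $C$ such that no two eigenvalues of $M$, equal or not, sum to zero.

Let $B$ denote the off-diagonal part of $M$. At $B=0$ the eigenvalues are simple and equal the diagonal entries. By the inverse function theorem, $B$ and the vector $\mu$ of eigenvalues are analytic coordinates near $(0,\lambda)$. If $B$ has acyclic support, the diagonal of $M$ is $\mu$. Let $\Xi$ be the analytic matrix of right eigenvectors with unit diagonal, and let $\eta_a^\top$ be row $a$ of $\Xi^{-1}$. Then \eqref{eq:lyap} reads
\[
 \Sigma=\Xi\Theta\Xi^\top,\qquad(\mu_a+\mu_b)\Theta_{ab}=-c_{ab},\qquad c_{ab}(B,\mu,C)=\sum_tC_{tt}\,\eta_a(t)\eta_b(t).
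\]

If $a$ and $b$ are linked, then $c_{ab}(B,\lambda,C)$ is not identically zero in $(B,C)$. To see this, let $t$ be a common ancestor, and let $B$ be supported on a directed path from $t$ to $a$. The left eigenvector $\eta_a$ vanishes off this path, and $\eta_a(z)=\eta_a(z')B_{z'z}/(\lambda_a-\lambda_z)$ along each of its edges $z\to z'$. So $\eta_a(t)$ is not identically zero. The same holds for $\eta_b(t)$ and, by analyticity, for their product. This product is the coefficient of $C_{tt}$.

Now hold $\mu_z=\lambda_z$ for all nodes except one node from each pair in $\pi$. Determine the remaining coordinates from
\[
 \mu_a+\mu_b=-h\,c_{ab}(B,\mu,C),\qquad\{a,b\}\in\pi .
\]
The implicit function theorem gives an analytic solution $\mu(B,C,h)$ on a ball around $(0,I,0)$, and $\mu=\lambda$ when $h=0$. Along this solution no $c_{ab}$ with $\{a,b\}\in\pi$ vanishes identically, because it does not on the slice $h=0$. Hence $h$ and all these $c_{ab}$ are nonzero on a dense subset of the ball. If the ball is small, no two eigenvalues sum to zero on this subset. There $F(\Sigma)=0$, and $\Theta_{ab}=1/h$ for $\{a,b\}\in\pi$.

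Let points of this subset tend to $(B^0,I,h)$, where $B^0$ is the off-diagonal part of $M^0$. At the limit, $c_{ab}=0$ for all nodes on different chains, so $\mu=\lambda$. The entries of $\Theta$ outside $\pi$ converge to $-c_{ab}/(\lambda_a+\lambda_b)$, and these give $\Sigma^{\mathrm{bl}}$. Thus $\Sigma\to\Sigma^0$, and $F(\Sigma^0)=0$.
\end{proof}

\subsection{Long Paths}

\begin{lemma}\label{lem:path}
Suppose all in- and out-degrees are less than $D$, and let a set of $D^m(D^m+1)$ nodes be linked to $v$. Then there is a directed path $Q$ with $m$ edges that starts at an ancestor of $v$ and has two properties. Every node $z$ of $Q$ satisfies $\ell(v,z)\le2m$, and at least $m$ nodes of the set are linked to all nodes of $Q$.
\end{lemma}

\begin{proof}
For each node $b$ in the set, choose a common ancestor $t_b$ of $b$ and $v$, and a shortest directed path from $t_b$ to $v$. Let $z_b$ be the node of this path at distance $m$ from $v$, or $z_b=t_b$ if the path is shorter. There are at most $D^m$ possible values of $z_b$. So more than $D^m$ of the nodes $b$ have the same value $z$, and they are linked to all descendants of $z$. If $z$ is at distance $m$ from $v$, take the path from $z$ to $v$. Otherwise $z$ is an ancestor of all these nodes $b$. It then has more than $D^m$ descendants, so a directed path with $m$ edges starts at $z$.
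\end{proof}

\subsection{Proof of Proposition~\ref{prop:rank}}

A \emph{block} is a directed path, called its chain, on which some nodes are designated as \emph{row nodes}. Its \emph{territory} is the union of its chain and the sets $R_u$ of its row nodes. We use three kinds of blocks:
\begin{itemize}
\item the \emph{target}, whose chain is the single row node $i$;
\item \emph{edge blocks}, whose chain $a\to b$ consists of two row nodes;
\item \emph{anchors}, whose only row node is the last node of the chain.
\end{itemize}
Among blocks with disjoint chains, a given node lies in at most $D+1$ territories. So on a sufficiently long path we can greedily choose any prescribed number of blocks of a prescribed length, with disjoint territories that avoid a set of prescribed size.

For $r\ge D$, put $m(r)=2r+2D$ and $k(r)=2r+1+(D+2)m(r)$. Let $r_0=D$ and $r_{t+1}=k(r_t)$.

\medskip\noindent\textbf{Step 1: Choice of blocks.}
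We make a bounded number of selections. Each yields a family of any desired size, provided the family or path that it starts from is larger than a function of that size and $D$. Fixing the sizes in reverse order shows that all of them can be bounded in terms of $D$. The same then holds for the number of nodes that must be linked to $j$, and for the trek lengths from $i$ to the chains. These bounds define $L(D)$.

Lemma~\ref{lem:path} with $v=j$ gives a long path $P$ whose nodes are all linked to $j$, and hence to $i$. On $P$ choose $r_D$ edge blocks and, after them, many anchors with $r_D$ nodes. Let all territories be disjoint from each other and from $R_i$.

Number the nodes of an anchor backwards from its row node $u$, which has position $1$. The set $R_u$ avoids the positions in one of the $D$ intervals $(r_t,r_{t+1}]$, $0\le t<D$. Keep a large family of anchors with the same $t$, and put $r=r_t$, $m=m(r)$ and $k=k(r)$. Shorten their chains to the last $k$ nodes. Now $R_u$ meets the chain only in its last $r$ nodes, which we call the \emph{head}. Keep $r$ of the edge blocks. Let $\cC_0$ be the earlier half of the anchors and $\cC_1$ the later half.

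For each row node $u$ of $\cC_0$, list $R_u$ as $b_1(u),\dots,b_D(u)$, with repetitions if necessary. For $e=1,\dots,D$ in turn, thin out $\cC_0$ as follows.
\begin{itemize}
\item If $b_e(u)$ is not linked to $i$ for at least half of the remaining anchors, keep just those.
\item Otherwise apply Lemma~\ref{lem:path}, with $v=i$, to the nodes $b_e(u)$ that are linked to $i$. They are distinct because the territories are disjoint. We obtain a long path $Q$, and we keep many anchors whose node $b_e(u)$ is linked to all of $Q$. On $Q$ choose a new large family of anchors with $k$ nodes. Let their territories be disjoint from each other and from those of the target and the edge blocks.
\end{itemize}
This gives families $\cC_0,\dots,\cC_s$ with $s\le D+1$, each lying along one directed path.

From each $\cC_t$ form $J$ consecutive groups of $m$ anchors. Choose one group $\cA_t$ from each family, independently and uniformly. Call a node \emph{homogeneous} for a group if it is linked to all or to none of the nodes on its chains. The nodes of a directed path that are linked to a given node form a terminal segment. So a given node is inhomogeneous for at most one group of each family. It also lies in the territories of at most one group of each family. If $J$ is large in terms of $D$, a union bound therefore gives a choice with two properties:
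\begin{itemize}
\item the target, the edge blocks and the anchors in $\cA_0,\dots,\cA_s$ have disjoint territories;
\item for each $t$, every node in the territory of one of these blocks outside $\cA_t$ is homogeneous for $\cA_t$.
\end{itemize}
From now on we consider only these blocks. There are at most $(D+2)m+r+1=k-r$ of them.

\medskip\noindent\textbf{Step 2: Choice of equations.}
Let $\cE$ consist of the pair $\{a,b\}$ of each edge block, and of all pairs $\{u,v\}$ in which $u$ is a row node of $\cA_0$ and $v$ is a row node of a block outside $\cA_0$. The columns $(i,i)$ and $(i,j)$ are active, because $\cA_0$ lies on $P$. This proves a). We record two further facts.
\begin{itemize}
\item[(P1)] If $u$ is a row node of $\cA_0$ and $(u,b)$ is active, then $b$ is linked to all chain nodes of some $\cA_t$ with $t\ge1$.
\item[(P2)] If $v$ is any other row node and $(v,b)$ is active, then $b$ is linked to all chain nodes of $\cA_0$.
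\end{itemize}
For (P1), use homogeneity if $b$ is linked to a row node of some $\cA_t$ with $t\ge1$. If $b$ is linked to a node of an edge block, use that $\cA_1$ comes later on $P$. If $b=b_e(u)$ is linked to $i$, use the group on the path $Q$ chosen for $e$. For (P2), use homogeneity, or the fact that $\cA_0$ comes after the edge blocks on $P$.

\medskip\noindent\textbf{Step 3: Choice of resonances.}
In an anchor of $\cA_0$ or $\cA_1$, call the chain nodes outside the head \emph{spare}. In any other anchor, with row node $v$, call the chain nodes outside $R_v$ spare. Each anchor has at least $k-r$ spare nodes. Index the anchors of each group by $\mathbb Z_m$, and form the following pairs.
\begin{itemize}
\item[(i)] For $x\in\mathbb Z_m$ and $0\le e<2r$, pair a spare node of anchor $x$ of $\cA_0$ with a spare node of anchor $x+e$ of $\cA_1$.
\item[(ii)] Let $u$ be the row node of anchor $x$ of $\cA_0$. For each active $(u,b)$ with $b$ off the chain of $u$, pair $b$ with a spare node of anchor $x+e$ of a group given by (P1). Use distinct values $e\in[2r,2r+D)$ for distinct $b$.
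\item[(iii)] Let $v$ be the row node of anchor $x$ of $\cA_t$, $t\ge1$. For each active $(v,b)$, pair $b$ with a spare node of anchor $x-e$ of $\cA_0$. Use distinct values $e\in[2r+D,2r+2D)$ for distinct $b$.
\item[(iv)] In the target and in each edge block, take the at most $2D\le m$ nodes $b$ for which $(v,b)$ is active for a row node $v$ of the block. Pair them with spare nodes of distinct anchors of $\cA_0$.
\end{itemize}
Any two territories are joined by at most one pair. So there are enough spare nodes to make the pairs disjoint. Paired nodes are linked, by (P1), (P2) and the fact that $\cA_0$ and $\cA_1$ lie on $P$. Call this collection $\pi$. Treat each node that is not on the chain of a block as a chain of its own. Let $\Sigma^0$ be as in \eqref{eq:sigma0}, for a generic $\lambda$ subject to $\lambda_a+\lambda_b=0$ on $\pi$.

\medskip\noindent\textbf{Step 4: The kernel at $\Sigma^0$.}
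Let $N$ be supported on the active columns, with $(N\Sigma^0+\Sigma^0N^\top)_{uv}=0$ for $\{u,v\}\in\cE$. We show that such $N$ form a space of dimension at most one.

Suppose $\{u,v\}\in\cE$, the two nodes belong to different blocks, and $\{a,b\}\in\pi$ has $a$ in the territory of $u$ and $b$ in that of $v$. The territories are disjoint and no other pair joins them. So the equation for $\{u,v\}$ is
\begin{equation}\label{eq:cross}
 (N_u\xi_a)\,\xi_b(v)+(N_v\xi_b)\,\xi_a(u)=0.
\end{equation}
If $a$ is off the chain of $u$, then $\xi_a$ is a unit coordinate vector and $\xi_a(u)=0$. In this case $b$ is a spare node of an anchor, so $\xi_b(v)\ne0$ and $N_{ua}=0$. By (ii)--(iv), every row of $N$ is therefore supported on its own chain.

Let $z_k\to\dots\to z_1=u$ be an anchor of $\cA_0$ or $\cA_1$. For $a$ on this chain, the eigenvector equation gives $\xi_a(z_t)=\xi_a(u)\prod_{e<t}\big((\lambda_a-\lambda_{z_e})/\beta\big)$. Hence
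\[
 N_u\xi_a=q_u(\lambda_a)\,\xi_a(u),\qquad q_u(x)=\sum_{t=1}^rN_{uz_t}\prod_{e<t}\frac{x-\lambda_{z_e}}{\beta}.
\]
The polynomial $q_u$ has degree less than $r$, and it determines $N_u$. For a pair of type (i), with $a$ on the chain of $u$ in $\cA_0$ and with $\mu=\lambda_a$, equation \eqref{eq:cross} becomes
\begin{equation}\label{eq:link}
 q_u(\mu)+q_v(-\mu)=0.
\end{equation}

Next consider an edge block $a\to b$. Both its nodes are paired in (iv), with spare nodes of two anchors of $\cA_0$. Let $u$ and $u'$ be the row nodes of these anchors, and put $\mu=-\lambda_a$ and $\mu'=-\lambda_b$. Let $\bar N$, $\bar M$ and $\bar\Sigma$ be the restrictions of $N$, $M^0$ and $\Sigma^0$ to $\{a,b\}$. Applying \eqref{eq:cross} to both row nodes of the block gives $\bar N\xi_a=-q_u(\mu)\xi_a$ and $\bar N\xi_b=-q_{u'}(\mu')\xi_b$. So $\bar N=\alpha I+\alpha'\bar M$, where
\[
 \alpha-\alpha'\mu=-q_u(\mu),\qquad\alpha-\alpha'\mu'=-q_{u'}(\mu').
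\]
The matrix $\bar\Sigma$ is a block of $\Sigma^{\mathrm{bl}}$. Thus $\bar M\bar\Sigma+\bar\Sigma\bar M^\top=-I$, and $\bar\Sigma_{ab}=\beta/(2\lambda_a(\lambda_a+\lambda_b))\ne0$. The equation for $\{a,b\}$ reads $2\alpha\bar\Sigma_{ab}=0$. Hence $\alpha=0$ and
\begin{equation}\label{eq:edge}
 \mu'q_u(\mu)=\mu\,q_{u'}(\mu').
\end{equation}

Equations \eqref{eq:link} and \eqref{eq:edge} form a linear system in the $2m$ polynomials. Its coefficients are polynomials in the numbers $\mu$ and $\mu'$, which come from different pairs of $\pi$ and so vary independently. To bound the generic dimension of its solution space, it suffices to exhibit one choice of these numbers.

For $t=1,\dots,r$, take $\mu=t$ in the pairs of type (i) with $e\in\{2t-2,2t-1\}$. These pairs connect all $2m$ anchors. So $q_u(t)$ has the same value for all $u$ in $\cA_0$, and $q_v(-t)$ is its negative for all $v$ in $\cA_1$. Since the degrees are less than $r$, all $q_u$ equal one polynomial $q$, and $q_v(x)=-q(-x)$. In edge block number $t$, take $(\mu,\mu')=(t,1)$. Then $q(t)=tq(1)$ for $t=1,\dots,r$, and so $q(x)=q(1)x$. For generic $\lambda$, the solution space therefore has dimension at most one.

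Finally, suppose that all these polynomials vanish. Then the rows of $N$ in $\cA_0$ and $\cA_1$ vanish. For any other row node $v$, equation \eqref{eq:cross} gives $N_v\xi_b=0$ for each $b$ on the chain of $v$ with $(v,b)$ active. The row $N_v$ is supported on these nodes $b$. Restricted to them, the vectors $\xi_b$ form a triangular matrix with unit diagonal. Hence $N=0$, and the kernel has dimension at most one.

\medskip\noindent\textbf{Step 5: Return to the model.}
By Lemma~\ref{lem:res}, applied to a minor that is nonzero at $\Sigma^0$, the kernel also has dimension at most one at some $\Sigma(M,C)\in\cM_G$. This is an open condition, so we may assume $M_{ii}\neq0$. The restriction of $M$ to the active columns lies in the kernel, and so it spans the kernel. Its entry $(i,i)$ is nonzero. Deleting that column therefore leaves a matrix of full column rank. \qed

\section{Probabilistic Analysis}\label{app:prob}

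\begin{lemma}\label{lem:basic}
Assume \textup{(A1)} and \textup{(A2)}.
\begin{itemize}
\item[a)] We have $M_{uu}\le-\kappa/2$, and the eigenvalues of $\Sigma$ are at least $\kappa/(2\Delta+2)$. On the complex matrices $H$ with the pattern of $\RR^G$ and $\|H\|_\infty<\kappa/(4\Delta+4)$, the map $H\mapsto\Sigma(M+H,C)$ is holomorphic, with spectral norm at most $2/\kappa^3$.
\item[b)] For all $u$ and $v$, $|\Sigma_{uv}|\le Ke^{-\ell(u,v)/K}$.
\item[c)] There is $c_0=c_0(\kappa)$ such that $\PP(\cT)\ge1-p^{-2}$ whenever $n\ge\log p$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The first claim is the diagonal of the matrix inequality in (A2). Any matrix $H$ with the given pattern has $\op H\le(\Delta+1)\|H\|_\infty$. Testing \eqref{eq:lyap} on an eigenvector of $\Sigma$ then gives the eigenvalue bound. Along solutions of $\dot x=(M+H)x$, the quantity $x^*\Lambda x$ decays at rate at least $\kappa/2$. So
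\begin{equation}\label{eq:semi}
 \op{e^{t(M+H)}}^2\le\kappa^{-1}e^{-\kappa t/2},
\end{equation}
and \eqref{eq:int} gives the remaining claims.

b) Let $\ell=\ell(u,v)$ and $a=2\Delta+2$. The Taylor coefficients in $t$ of $(e^{tM}Ce^{tM^\top})_{uv}$ vanish below order $\ell$. This entry is therefore at most $\kappa^{-1}e^{at}(at)^\ell/\ell!$ in absolute value, which is at most $\kappa^{-1}e^{-\ell}$ for $t\le\ell/(10a)$. For larger $t$ use \eqref{eq:semi}, and integrate.

c) Products of two coordinates are sub-exponential, with parameters bounded in terms of $\kappa$. The corresponding tail bound \citep[Chapter~2]{wainwright} gives $\PP(|\hat\Sigma_{uv}-\Sigma_{uv}|>\tau)\le2\exp(-cn\min\{\tau,\tau^2\})$ with $c=c(\kappa)>0$. Take a union bound over $u$ and $v$.
\end{proof}

The next lemma is a standard consequence of Cartan's lemma; see \cite{nsv} for sharper statements of this type. Cartan's lemma \citep[Lecture~11]{levin} says that for any $\zeta_1,\dots,\zeta_\nu\in\mathbb C$ and $H>0$, we have $\prod_k|\zeta-\zeta_k|\ge(H/e)^\nu$ outside a union of discs whose radii sum to at most $2H$.

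\begin{lemma}\label{lem:cartan}
Let $\varphi$ be holomorphic on the open $\rho$-neighborhood of $[0,1]$ in $\mathbb C$, with $|\varphi|\le1$ and $|\varphi(0)|\ge e^{-T}$ for some $T\ge1$. There is $K=K(\rho)$ such that, for all $x\ge1$, the set $\{z\in[0,1]:|\varphi(z)|<e^{-KTx}\}$ has Lebesgue measure at most $Ke^{-x}$.
\end{lemma}

\begin{proof}
Map the neighborhood conformally onto the unit disc, sending $0$ to $0$. The map is bi-Lipschitz on $[0,1]$ and sends it into a disc of radius $a<1$. Fix $a'\in(a,1)$. By Jensen's formula, the transferred function has $\nu\le KT$ zeros $\zeta_k$ in the open disc of radius $a'$. Divide it by their Blaschke product for that disc. The quotient has no zeros, is bounded by $1$, and has modulus at least $e^{-T}$ at the origin. By Harnack's inequality, its modulus is at least $e^{-KT}$ on the disc of radius $a$. Each Blaschke factor has modulus at least $|\zeta-\zeta_k|/2$. Now apply Cartan's lemma with $H=e^{1-x}$.
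\end{proof}

\begin{lemma}\label{lem:small}
Assume \textup{(A1)--(A3)}. Let $W\subseteq V$ have $w$ elements. Let $F$ be a $d\times d$ minor of $A(\cdot)$ whose indices all lie in $W$ and that does not vanish identically on $\cM_{G[W]}$. Then there is $K=K(\Delta,\kappa,d)$ such that
\[
 \PP\big(|F(\Sigma)|<\exp(-Kw^3x)\big)\le e^{-x}\qquad\text{for all }x\ge w.
\]
\end{lemma}

Here $\Sigma$ is the covariance matrix for the whole graph $G$, and $K$ does not depend on $p$.

\begin{proof}
We first find a drift on $G[W]$ at which $F$ is not too small. For a positive diagonal matrix $\Gamma$, we have $\Sigma(\Gamma M'\Gamma^{-1},\Gamma^2)=\Gamma\,\Sigma(M',I)\,\Gamma$. Replacing $\Sigma$ by $\Gamma\Sigma\Gamma$ multiplies row $\{u,v\}$ of $A$ by $\Gamma_{uu}\Gamma_{vv}$ and column $(u,b)$ by $\Gamma_{bb}/\Gamma_{uu}$. So it only multiplies $F$ by a monomial. It follows that $F(\Sigma(M',I))$ is not identically zero for $M'\in\RR^{G[W]}$. By Cramer's rule,
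\[
 F(\Sigma(M',I))=f(M')\big/\det(M'\otimes I+I\otimes M')^d,
\]
where $f$ is a nonzero polynomial with integer coefficients and degree at most $dw^2$.

Choose an integer $q\le Kw^2$ such that every interval of length $\kappa^2/(2\Delta+2)$ contains more than $dw^2$ multiples of $1/q$. A nonzero polynomial cannot vanish on a grid that has more points in each coordinate than its degree. So there is $M'$ with entries in $q^{-1}\mathbb Z$, with $\|M'+\tfrac34I\|_\infty\le\kappa^2/(4\Delta+4)$, and with $f(M')\ne0$. Then $|f(M')|\ge q^{-dw^2}$, while the denominator is at most $2^{dw^2}$ in absolute value. Put $\Gamma=C_{WW}^{1/2}$ and $M^*=\Gamma M'\Gamma^{-1}$. We obtain
\begin{equation}\label{eq:witness}
 |F(\Sigma(M^*,C_{WW}))|\ge e^{-Kw^3}.
\end{equation}
Moreover $\op{M^*+\tfrac34I}\le\kappa/4$, so $M^*$ satisfies (A2) with $\Lambda_{WW}$.

Let $\theta\in\RR^s$ collect the free entries of $M$ that lie in a row or a column indexed by $W$. Thus $s\le(2\Delta+1)w$. Condition on all other entries. The values of $\theta$ for which (A2) holds form a compact convex set $\Omega\subseteq[-1,1]^s$ of conditional probability one. Let $\theta^*$ place $M^*$ on $W$ and zeros on all edges between $W$ and its complement. Since $\Lambda$ is diagonal, (A2) passes to principal submatrices and to block diagonal matrices. So $\theta^*\in\Omega$. At $\theta^*$ the block $\Sigma_{WW}$ equals $\Sigma(M^*,C_{WW})$, whatever the values on which we have conditioned.

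For $\theta\in\partial\Omega$, consider $\varphi(z)=F(\Sigma(\theta^*+z(\theta-\theta^*)))$. By convexity and Lemma~\ref{lem:basic}a), $\varphi$ is holomorphic and bounded by $K$ within distance $\kappa/(8\Delta+8)$ of $[0,1]$. By \eqref{eq:witness} and Lemma~\ref{lem:cartan}, for $y\ge1$ we have $|\varphi(z)|\ge\exp(-Kw^3y)$ outside a subset of $[0,1]$ of measure at most $Ke^{-y}$. In polar coordinates around $\theta^*$, the radial density of the uniform distribution on $\Omega$ is $sz^{s-1}\le s$. So the exceptional part of $\Omega$ has volume at most $sKe^{-y}2^s$. The density of $\theta$ is at most $\kappa^{-s}$, so its conditional probability is at most $e^{Kw-y}$. Take $y=(K+1)x$.
\end{proof}

\section{Proofs of the Guarantees on Support Recovery}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Parts a) and c).} On $\cT$ we have $\|S-\Sigma\|_\infty\le3\tau$. The matrix obtained from $M$ by setting its rows outside $U$ to zero is then $(i,U)$-admissible for all $i\in U$. So $j\to i$ can be reported only if $M_{ij}\neq0$.

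Let $s\le p$ be the largest number of nonzero entries in a row of $S$. On $\cT$, the condition $S_{uv}\ne0$ forces $|\Sigma_{uv}|>\tau$, and so $s\le\op\Sigma^2/\tau^2\le Kn/\log p$. An entry $N_{ub}$ other than $N_{ii}$ may be set to zero if $S_{bv}=0$ for all $v\in U$. For each $i$, it therefore suffices to enumerate at most $(K+s)^K$ choices of $j$, $U$ and the support of $N$. Each choice leaves a linear program of bounded size.

\medskip\noindent\textbf{Part b).} Let $D=2\Delta+2$ and $L=L(D)$, and fix the edge $j\to i$. Put
\[
 U=\{u:\ell(i,u)\le L\},\qquad k_0=D(2\Delta+1)^{2L}.
\]
All nodes on a trek of length at most $L$ from $i$ belong to $U$. So every $u\in U$ is linked to $i$ in $G[U]$.

Moreover, $j$ is linked to at least $L$ nodes in $G[U]$. Indeed, either all nodes linked to $j$ satisfy $\ell(j,\cdot)\le L-1$, or the first $L$ nodes of a longer shortest trek from $j$ do. Adding the edge $j\to i$ to the corresponding treks shows that they lie in $U$.

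\medskip\noindent\textbf{Step 1: A good event for the weights.}
Let $g_0=K_1\log(1/\delta)$, with $K_1=K_1(\Delta,\kappa)$ large, and let $g_{t+1}=g_t^7$. For $g\ge g_0$, let $\cF(g)$ be the set of minors $F$ of $A(\cdot)$ with these properties:
\begin{itemize}
\item its rows are pairs of nodes of $U$;
\item its columns $(u,b)$ have $u\in U$ and $\ell(v,b)\le g$ for some $v\in U$;
\item there is a set $W$ of at most $k_0(g+2)$ nodes that contains all its indices and is such that $F$ does not vanish identically on $\cM_{G[W]}$.
\end{itemize}
This family is not random. Its minors have size at most $|U|^2$, so $|\cF(g)|\le e^{Kg}$. Lemma~\ref{lem:small} with $x=g^2$ gives $\PP(|F(\Sigma)|<e^{-g^6})\le e^{-g^2}$ for each $F\in\cF(g)$, once $K_1$ is large.

Let $\mathcal G$ be the event that $|M_{ij}|\ge e^{-g_0/2}$ and
\begin{equation}\label{eq:good}
 |F(\Sigma)|\ge e^{-g_t^6}\qquad\text{for all }F\in\cF(g_t),\quad0\le t\le k_0 .
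\end{equation}
For large $K_1$,
\[
 \PP(\mathcal G^c)\le\frac2\kappa e^{-g_0/2}+\sum_{t=0}^{k_0}e^{Kg_t-g_t^2}\le\delta .
\]
Let $\gamma=7^{k_0+1}$, so that $g_{k_0+1}=g_0^\gamma$. Choose the constant in \eqref{eq:n} so large that $\tau\le\exp(-g_{k_0+1})$. It remains to show that $j\to i$ is reported on $\cT\cap\mathcal G$.

For $u\in U\setminus\{i\}$, the entry $\Sigma_{iu}$ is a $1\times1$ minor in $\cF(g_0)$, with $W=U$. So $|\Sigma_{iu}|\ge e^{-g_0^6}>3\tau$ and $S_{iu}\ne0$. Thus $U$ is one of the sets in Definition~\ref{def:test}. Let $N$ be any $(i,U)$-admissible matrix. We must show that $N_{ij}\ne0$.

\medskip\noindent\textbf{Step 2: A gap in the trek lengths.}
Let $R_u$ be the union of $\{u\}\cup\pa(u)$ and the support of $N_u$. These sets satisfy the size conditions of Proposition~\ref{prop:rank}. Put $Y=\bigcup_{u\in U}R_u$. There are at most $k_0$ pairs $(v,b)\in U\times Y$. So for some $g=g_t$ with $t\le k_0$, none of them has $\ell(v,b)\in(g,g^7]$.

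Let $W$ consist of $Y$ and the nodes of one shortest trek for each of these pairs with $\ell(v,b)\le g$. Then $|W|\le k_0(g+2)\le g^7$. A pair that is linked in $G[W]$ has a trek of length less than $|W|$. Hence, for $(v,b)\in U\times Y$,
\begin{equation}\label{eq:gap}
 \ell(v,b)\le g\ \text{ if the pair is linked in }G[W],\qquad\ell(v,b)>g^7\ \text{ otherwise}.
\end{equation}

Apply Proposition~\ref{prop:rank} to $G[W]$ and the sets $R_u\cap W$. It gives a set $\cE$ of pairs in $U$. It also gives a minor $F$, not identically zero on $\cM_{G[W]}$, whose rows lie in $\cE$ and whose columns are all the active columns except $(i,i)$. By \eqref{eq:gap}, $F\in\cF(g)$. So $|F(\Sigma)|\ge e^{-g^6}$ by \eqref{eq:good}.

\medskip\noindent\textbf{Step 3: Inversion.}
Put $Z=N-(N_{ii}/M_{ii})M$. Then $Z_{ii}=0$ and $\|Z\|_\infty\le1+2/\kappa$. Admissibility and \eqref{eq:lyap} give
\[
 |(Z\Sigma+\Sigma Z^\top)_{uv}|\le12(\Delta+1)\tau\qquad\text{for }\{u,v\}\in\cE .
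\]
By \eqref{eq:gap} and Lemma~\ref{lem:basic}b), the inactive columns contribute at most $Ke^{-g^7/K}$ to each of these entries. The matrix underlying $F$ has bounded size and bounded entries, and $(i,j)$ is one of its columns. Since $\tau\le e^{-g^7}$, Cramer's rule gives
\[
 |Z_{ij}|\le Ke^{g^6}\big(\tau+e^{-g^7/K}\big)\le e^{-g_0}
\]
for large $K_1$. If $N_{ij}$ were zero, we would have
\[
 |Z_{ij}|=|N_{ii}M_{ij}/M_{ii}|\ge\tfrac\kappa2e^{-g_0/2}>e^{-g_0},
\]
a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:lp}}

For large $K$, the sample size gives $\tau\le\kappa/4$. On $\cT$, (A4) then shows that $M\in\mathcal N$. Hence $\tilde E\subseteq E$.

On $\cT$, a nonzero off-diagonal entry $N_{ub}$ of a matrix in $\mathcal N$ requires $|\Sigma_{ub}|\ge\kappa/4$. By Lemma~\ref{lem:basic}b), this implies $\ell(u,b)\le k_1$ for a constant $k_1\ge1$. So row $u$ is supported in the nonrandom set $R_u=\{b:\ell(u,b)\le k_1\}$. These sets satisfy the conditions of Proposition~\ref{prop:rank} with $D=(2\Delta+1)^{k_1}$. Let $L=L(D)$. By (A5) the graph is strongly connected, so every node is linked to at least $L$ nodes once $p\ge L$.

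Fix an edge $j\to i$, and define $U$ and $Y$ as in the previous proof. By (A5), each edge can be traversed backwards along a directed path with at most $1/\kappa$ edges. Any pair in $U\times Y$ is therefore joined by a directed path with at most $(2L+k_1)/\kappa$ edges. Let $W$ consist of $Y$ and one such path for each pair. Then $|W|\le K$.

Apply Proposition~\ref{prop:rank} to $G[W]$, as before. Now every column $(u,b)$ with $b\in R_u$ and with $u$ occurring in $\cE$ is active, and the resulting minor $F$ is not random. Use Lemma~\ref{lem:small} with $x=|W|+\log(2/\delta)$, and the density bound for $M_{ij}$. With probability at least $1-\delta$, we have both $|F(\Sigma)|\ge\delta^{K_2}$ and $|M_{ij}|\ge\kappa\delta/4$, for a constant $K_2$.

For $N\in\mathcal N$, define $Z$ as in Step~3. On $\cT$, the off-diagonal entries of $Z\Sigma+\Sigma Z^\top$ are at most $K\tau$ in absolute value. So $|Z_{ij}|\le K\delta^{-K_2}\tau$. If $N_{ij}=0$, then $|Z_{ij}|\ge\kappa^2\delta/8$. This is impossible if $n\ge\delta^{-K}\log p$ with $K$ large. For the last claim, take $\delta=p^{-2}$ and sum over the edges. \qed

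\section{Proof of the Lower Bounds}\label{app:lower}

Let $p=4k$. For $t\in\mathbb Z_k$, take nodes $z_t,a_{t1},a_{t2},a_{t3}$ and the edges
\[
 z_t\to a_{te}\to z_{t+1}\quad(e=1,2,3),\qquad z_{t+1}\to z_t .
\]
Add a directed triangle on $a_{t1},a_{t2},a_{t3}$, in either of its two orientations. All in- and out-degrees are at most $4$, and every edge lies on a directed cycle of length $3$.

Draw the edge weights uniformly from $[1/20,1/10]$ and the diagonal entries uniformly from $[-1,-19/20]$, all independently. Then $M+M^\top\preceq-I$, and the edge weights are positive and bounded away from zero. So (A1)--(A5) hold with $\Lambda=C=I$ and an absolute constant $\kappa$. In both parts we draw the graph at random. A lower bound on the average error then holds for at least one fixed graph.

\medskip\noindent\textbf{Part a).} Fix the orientations, and relabel the nodes by a uniformly random permutation. By Lemma~\ref{lem:basic}a), the Kullback-Leibler divergence of $N(0,\Sigma)$ from $N(0,I)$ is at most $Kp$. So the mutual information between the graph and the data is at most $Knp$.

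The graph has $5p/2$ edges, and each edge meets at most $14$ others. So any subset with at least half of the edges contains $\lceil p/12\rceil$ disjoint edges. Reveal the relabeling one node at a time. Each of $\lceil p/12\rceil$ prescribed disjoint ordered pairs is an edge with conditional probability at most $8/p$. An output that is independent of the graph therefore succeeds with probability at most $q=(8/p)^{p/12}$. The data processing inequality, applied to the indicator of success, gives $Knp\ge\frac12\log(1/q)-\log2$. Hence $n\ge c\log p$.

\medskip\noindent\textbf{Part b).} Keep the labels fixed, and choose the orientations independently and uniformly. Associated with triangle $t$ are four triples of parameters: the weights from $z_t$, the weights into $z_{t+1}$, the weights on the triangle, and the three diagonal entries. Call the triangle \emph{$\epsilon$-balanced} if each triple has range at most $\epsilon$. For $\epsilon\le1/20$, these events are independent over $t$, and each has probability at least $c\epsilon^8$.

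Let $\Pi$ be the permutation matrix that exchanges $a_{t2}$ and $a_{t3}$. The involution $M\mapsto\Pi M\Pi$ reverses triangle $t$. It preserves the distribution of $M$ and the set of balanced triangles, and it changes $\Sigma$ to $\Pi\Sigma\Pi$.

Suppose triangle $t$ is $\epsilon$-balanced. Replace each of its triples by its average, which gives a drift $\bar M$ with $\|M-\bar M\|_F\le K\epsilon$. This drift is invariant under rotation of the triangle, and so is its covariance matrix $\bar\Sigma$. A symmetric $3\times3$ circulant matrix has equal off-diagonal entries. It follows that $\Pi\bar\Sigma\Pi=\bar\Sigma$. Subtracting the two Lyapunov equations gives
\[
 \Sigma-\bar\Sigma=\int_0^\infty e^{sM}\big[(M-\bar M)\bar\Sigma+\bar\Sigma(M-\bar M)^\top\big]e^{sM^\top}\,\mathrm{d}s .
\]
By \eqref{eq:semi}, $\|\Sigma-\bar\Sigma\|_F\le K\epsilon$, and so $\|\Sigma-\Pi\Sigma\Pi\|_F\le K\epsilon$.

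Both covariance matrices are well conditioned. The Kullback-Leibler divergence between the two samples of size $n$ is therefore at most $Kn\epsilon^2$. Take $\epsilon=c'/\sqrt n$ with $c'$ small. By Pinsker's inequality, the total variation distance is at most $1/10$. Averaged over $M$ and $\Pi M\Pi$, any estimator then errs on the triangle with probability at least $9/20$. Multiplying by the probability of balance gives the bound $cn^{-4}$.

If $n\le cp^{1/4}$ with $c$ small, then with probability at least $9/10$ some triangle is $\epsilon$-balanced. Apply the involution to the first such triangle. This again defines a measure-preserving involution. The estimator therefore fails to recover the graph with probability at least $\frac9{10}\cdot\frac9{20}>\frac13$. \qed

\end{document}
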